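# ARBITRARILY FAST BLOW-UP AND NONEXISTENCE OF OPTIMAL CONTROLS FOR SUBCRITICAL HEAT EQUATIONS WITH TIME-DEPENDENT COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $\partial_ty-\Delta y=a(x,t)|y|^{\lambda-1}y$ in a smooth bounded domain of dimension $n\ge2$. For every $\lambda>1$, including the Sobolev subcritical exponents, we construct sign-changing solutions which blow up faster than any prescribed rate. The coefficient $a$ is part of the construction. It is uniformly close to 1 and Hölder continuous of every order less than one. We obtain the same for the nonlinearity $|y|^{\lambda-1}y+v(x,t)|y|^{q-1}y$, with a suitable continuous $v$, if $(\lambda+1)/2<q\le\lambda$. In these examples the existence time depends discontinuously on the coefficient, and an optimal control problem with final observation has no solution. For subcritical Dirichlet problems in convex domains, the restrictions on the Hölder exponent and on $q$ are sharp.

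## 1. Introduction

In [2], Amann and Quittner proved the existence of optimal controls for parabolic equations with general non-monotone nonlinearities $f(x,t,y,\nabla y)$. Their basic theorem requires the cost to be coercive in a space-time norm of the state, which excludes costs that observe only the final state. For model equations they removed this hypothesis by energy estimates (see [2, Section 5] and [1]). The underlying principle is that a solution of a subcritical problem can be very large only shortly before it blows up.

This paper asks whether that principle survives in the generality of [2], where the nonlinearity may depend on time and the energy need not decrease. We show that it does not, and we locate the threshold for two classes of equations.

Throughout, $\Omega\subset\mathbb R^n$ is a smooth bounded domain, $n\ge2$, $\lambda>1$, and $Q:=\Omega\times[0,T]$. On each component of $\partial\Omega$, the operator $\mathcal B$ is the Dirichlet or the Neumann boundary operator. We study

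$$\partial_ty-\Delta y=a(x,t)|y|^{\lambda-1}y\ \text{ in }Q,\qquad \mathcal By=0,\qquad y(\cdot,0)=y^0,\tag{1.1}$$

and, for $1\le q\le\lambda$,

$$\partial_ty-\Delta y=|y|^{\lambda-1}y+v(x,t)|y|^{q-1}y\ \text{ in }Q,\qquad \mathcal By=0,\qquad y(\cdot,0)=y^0.\tag{1.2}$$

The bounded function $v$ is a multiplicative control (cf. [2, Section 6], where $q=1$). The exponent $\lambda$ is *subcritical* if $(n-2)\lambda<n+2$. Blow-up at time $T_*$ is of *type I* if

$$\|y(t)\|_\infty\le C(T_*-t)^{-1/(\lambda-1)},\qquad 0\le t<T_*,\tag{1.3}$$

and of *type II* otherwise.

Consider the subcritical Dirichlet problem with $a=1$. Estimate (1.3) goes back to Giga and Kohn [11]. For sign-changing solutions and all subcritical $\lambda$, it is due to Giga, Matsui and Sasayama [12] in convex domains, and to Miura, Takahashi and Zhanpeisov [15] in general domains. Regular time-independent weights are treated in [6], and the continuity of the existence time in [18]. For *nonnegative* solutions no energy is needed: Quittner's Liouville theorem [19] and the rescaling method of [17] give (1.3) for every continuous positive $a$, and for (1.2) whenever $q<\lambda$. To our knowledge, all previous examples of type II blow-up for these equations have $(n-2)\lambda\ge n+2$. See [20] for references, and for arbitrarily fast blow-up along a sequence of times in $\mathbb R^n$ with supercritical $\lambda$.

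Our main result is Theorem 4.1 in Section 4. For every $\lambda>1$ and every sufficiently small $T$, it provides a coefficient $a$ and a solution of (1.1) whose $L_1$-norm tends to infinity as $t\to T/2$, faster than any prescribed function. The coefficient is uniformly close to 1 and has the modulus of continuity $r|\log r|^N$ on $\bar Q$. Moreover, suitable arbitrarily small changes of $a$ produce solutions which exist on $[0,T]$ and have uniformly bounded final states. The same functions solve (1.2) with a continuous $v$ as soon as

$$q>(\lambda+1)/2.$$

Thus a term of lower order, which vanishes in every rescaling limit, can change the blow-up rate.

In Section 5 we prove (1.3) for Lipschitz continuous positive $a$ and for $q\le(\lambda+1)/2$, in the subcritical Dirichlet problem on a convex domain. In Section 6 we deduce that, in this setting, an optimal control problem with final observation governed by (1.2) is solvable for all feasible data if and only if $q\le(\lambda+1)/2$. Our counterexamples use time-dependent coefficients in an essential way. They say nothing about autonomous equations or purely additive controls.

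The construction uses the equilibria $k^{2/(\lambda-1)}W(kx_1)$, where $W$ is periodic. A weak force can compress such stripes and thereby raise their amplitude, but unlimited compression needs a supply of new stripes. After the preliminaries of Section 2, we show in Section 3 that a second space variable provides this supply: there is a short path of almost stationary, doubly periodic states which doubles the number of stripes. We run through infinitely many such paths in finite time and stabilize the motion by a small multiplicative feedback.

Raising a frequency by switching between two periodic variables recalls the linear counterexamples of Pliś [16] and Miller [14]. The slowly modulated ansatz is of the kind introduced by Whitham [22]. Other borrowed arguments are credited where they occur.

## 2. Preliminaries

We put
$$f(\eta):=|\eta|^{\lambda-1}\eta,\qquad m:=2/(\lambda-1),$$
so that $m\lambda=m+2$. Solutions of parabolic problems are bounded on compact subintervals of their existence interval. A solution is *global* if it exists on $[0,T]$. We fix $\vartheta\in C_c^\infty((-2,2),[0,1])$ with $\vartheta=1$ on $[-1,1]$.

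Let $I:=(-\pi/2,\pi/2)$. Let $W$ be the unique positive solution of $-W''=f(W)$ in $I$ with $W(\pm\pi/2)=0$, extended by $W(\cdot+\pi)=-W$. The first two Dirichlet eigenvalues of $-d^2/dx^2-f'(W)$ in $I$ satisfy
$$\nu_1<0<\nu_2.\tag{2.1}$$
The first inequality follows by testing with $W$, the second by Sturm comparison with $W'$ on $[0,\pi/2]$.

Let $X$ be the space of bounded continuous functions $z$ on $\mathbb R^2$ which are even in each variable and satisfy $z(x_1+\pi,x_2)=-z(x)$. For $L>0$ set
$$X_L^\pm:=\{z\in X:\ z(x_1,x_2+2L)=\pm z(x)\},\qquad \Pi_L:=I\times(-L,L).$$
The Dirichlet Green operator $\mathcal G$ of the strip $\Pi_\infty$ maps $X$ boundedly into $X\cap C_b^1(\mathbb R^2)$ and is compact on $X_L^\pm$. By an *equilibrium* we mean a solution $z\in X$ of $-\Delta z=f(z)$. Its $C^3$-norm is bounded in terms of $\|z\|_\infty$. An equilibrium in $X_L^\pm$ is called *positive* if it is positive in $\Pi_L$. We need three standard facts.

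**(E1)** For an equilibrium in $X_L^\pm$, the positive part and the negative part in $\Pi_L$ each either vanish or have maximum at least 1. To see this, test the equation with them and use Poincaré's inequality in $I$. Hence positivity is an open and closed property of equilibria under uniform convergence, also if $L$ varies in $(0,\infty)$.

**(E2)** By moving planes [4], a positive equilibrium satisfies $\partial_1z<0$ in $(0,\pi/2)\times(-L,L)$. If $z\in X_L^-$, then also $\partial_2z<0$ in $I\times(0,L)$. If $z\in X^-_{\pi/2}$, then $z(x_1,x_2)=z(x_2,x_1)$.

**(E3)** The positive equilibria in $X_L^+$, $L>0$, and in $X_L^-$, $L\ge\pi/2$, are uniformly bounded. Otherwise (E2) and rescaling at a maximum point would give a nonconstant positive superharmonic function on $\mathbb R^2$.

Let $\mathbb T^2:=(\mathbb R/2\pi\mathbb Z)^2$. If $z$ has periods $2\pi$ and $4L$, we identify $(L,z)$ with the pair
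$$(\beta,U)\in\mathbb R\times C^2(\mathbb T^2),\qquad\beta:=\pi/(2L),\qquad U(\theta):=z(\theta_1,\theta_2/\beta).$$
Lengths of paths are measured in this space. The stationary equation becomes
$$\mathcal R(\beta,U):=\partial_1^2U+\beta^2\partial_2^2U+f(U)=0.$$
We write $\langle\cdot\rangle$ for the mean over $\mathbb T^2$.

## 3. Doubling the number of stripes

### From stripes to separated rows

The bifurcation and analyticity arguments in the first lemma follow ideas of Dancer [9], [10].

**Lemma 3.1.** *Put $L_*:=\pi/\sqrt{-\nu_1}$. There exist $L_k\to\infty$ and positive equilibria $z_k\in X^+_{L_k}$, with $\partial_2z_k<0$ in $I\times(0,L_k)$, such that each $(L_k,z_k)$ is joined to $(L_*,W)$ by a rectifiable path of equilibria.*

*Proof.* In $X_L^+$, the eigenvalues of $-\Delta-f'(W)$ are $\nu_i+(l\pi/L)^2$, with $i$ odd and $l\ge0$. By (2.1), the number of negative eigenvalues changes from one to two at $L_*$. Hence the Leray–Schauder index of $W$ changes sign there.

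Let $\mathcal C$ be the component of $(L_*,W)$ in the closure of the set of equilibria $(L,z)$ with $z\in X_L^+$, $z\ne W$. By Rabinowitz's alternative [13, Section II.3], either $\mathcal C$ is noncompact in $(0,\infty)\times C(\mathbb T^2)$, or it contains $(L,W)$ for some $L\ne L_*$. All elements of $\mathcal C$ are positive by (E1).

Let $\kappa_1<\kappa_2$ be the first two Dirichlet eigenvalues of $-\Delta-f'(z)$ in $I\times(0,L)$. If $z\ne W$ is positive, then $\partial_2z$ is an eigenfunction with eigenvalue zero. By continuity, zero is an eigenvalue at every point of $\mathcal C$. Therefore the subsets $\{\kappa_1=0\}$ and $\{\kappa_2>0\}$ of $\mathcal C$ coincide. This set is open and closed and contains $(L_*,W)$, so
$$\kappa_1=0\quad\text{on }\mathcal C.\tag{3.1}$$
This excludes the second alternative. It also shows that $\partial_2z$ has one sign and that $(\pi/L)^2\le\|f'(z)\|_\infty$. In view of (E3), $L$ is unbounded on $\mathcal C$. Translation by $L$ in $x_2$ preserves $\mathcal C$ and reverses the sign of $\partial_2z$, so we can choose that sign.

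It remains to find the paths. In the subspace of $C^{5/2}(\mathbb T^2)$ with the present symmetries, $U\mapsto U/\cos\theta_1$ is a bounded linear map into the Banach algebra $C^{1/2}(\mathbb T^2)$. On $\mathcal C$ its values are strictly positive, by Hopf's lemma. Since
$$f(U)=f(\cos\theta_1)\,(U/\cos\theta_1)^\lambda,$$
the Fredholm map $\mathcal R$ is real analytic near $\mathcal C$. By Lyapunov–Schmidt reduction, its zero set is locally an analytically embedded finite-dimensional real analytic set. Such sets are locally connected by rectifiable arcs [5, Section 6]. The topologies of $C$ and $C^{5/2}$ agree on equilibria. Hence any two points of the connected set $\mathcal C$ are joined by a rectifiable path of equilibria. ∎

Along a subsequence, $z_k\to V$ in $C^2_{\rm loc}$. Here $V\in X$ is an equilibrium, positive in $\Pi_\infty$ and nonincreasing there in $|x_1|$ and $|x_2|$. Its limit as $x_2\to\infty$ is $0$ or $W$. By (3.1), the quadratic form of $-\Delta-f'(V)$ is nonnegative on $C_c^\infty(I\times(0,\infty))$. Since $\nu_1<0$, the limit is $0$. Monotonicity now gives
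$$\sup_{\Pi_{L_k}}|z_k-V|\to0.\tag{3.2}$$
The strong maximum principle gives $\partial_1V<0$ in $(0,\pi/2)\times\mathbb R$ and $\partial_2V<0$ in $I\times(0,\infty)$. Comparison with $e^{-|x_2|/2}\cos x_1$, in the region where $f'(V)\le3/4$, yields
$$|\nabla^lV|\le Ce^{-|x_2|/2},\qquad 0\le l\le3.\tag{3.3}$$
Solutions $\varphi\in X$ of $-\Delta\varphi=f'(V)\varphi$, and their gradients, decay in the same way.

### From separated rows to a checkerboard

The next lemma uses the nodal domain argument of [8] and [7]. We include the proof because we also need it for the strip.

**Lemma 3.2.** *Let $z$ be a positive equilibrium in $X_L^-$, or let $z=V$. Then $-\Delta\varphi=f'(z)\varphi$ has no nonzero solution in $X_L^-$, respectively in $X$.*

*Proof.* Put $L:=\infty$ if $z=V$, and $G:=(0,\pi/2)\times(0,L)$. Let $e_1,e_2$ be the open sides of $G$ lying in $\{x_1=0\}$ and $\{x_2=0\}$. Let $e_3$ be the connected part of $\partial G$ on which $z=0$.

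Suppose $\varphi\ne0$ is a solution. The function $x\cdot\nabla z+mz$ solves the same equation, so Green's formula gives
$$\int_{e_3}(x\cdot\nabla z)\,\partial_\nu\varphi=0.$$
Here $x\cdot\nabla z<0$ except at a corner, and $\partial_\nu\varphi\not\equiv0$ by unique continuation. Hence there are two distinct components $G_\pm$ of $\{\varphi\ne0\}\cap G$, each containing a half-disc centered on $e_3$.

Each of them also contains a half-disc centered on $e_i$, for $i=1,2$. Otherwise, say, $\varphi$ vanishes on $\partial G_+\cap e_i$. Reflect $G$ across $e_{3-i}$ to obtain a doubled domain $\tilde G$. The even extension of $\varphi1_{G_+}$ belongs to $H_0^1(\tilde G)$, and the quadratic form of $-\Delta-f'(z)$ vanishes on it. This form is nonnegative on $H_0^1(\tilde G)$, because $-\partial_iz$ is a positive solution in $\tilde G$. Thus $\varphi1_{G_+}$ is a solution. It vanishes on $G_-$, contradicting the strong maximum principle.

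The three disjoint connected open sets $G_+$, $G_-$ and $\mathbb R^2\setminus\bar G$ therefore all reach each of the disjoint arcs $e_1,e_2,e_3$. This contradicts the nonplanarity of the graph $K_{3,3}$. ∎

For $0\le\tau\le\pi$ define
$$V_{L,\tau}(x):=\sum_{l\in\mathbb Z}\Big(V(x_1,x_2-4lL)+V\big(x_1-\tau,x_2-(4l+2)L\big)\Big).$$
Then $V_L^+:=V_{L,0}\in X_L^+$ and $V_L^-:=V_{L,\pi}\in X_L^-$. By (3.3),
$$\|\Delta V_{L,\tau}+f(V_{L,\tau})\|_\infty\le Ce^{-L/2},\qquad\|\partial_\tau V_{L,\tau}\|_{C^2(\mathbb R^2)}\le C\qquad(L\ge1).\tag{3.4}$$

**Lemma 3.3.** *There exist $L_0$ and curves of equilibria $z_L^+\in X_L^+$, $L\ge L_0$, and $z_L^-\in X_L^-$, $L\ge\pi/2$, with the following properties.*

(i) *For $L\ge L_0$ we have $\|z_L^\pm-V_L^\pm\|_{C^2(\mathbb R^2)}\le Ce^{-L/6}$, and the length of each curve up to the parameter $L$ is at most $CL^2$.*

(ii) *The pair $(L_0,z^+_{L_0})$ is one of the pairs $(L_k,z_k)$, and all $z_L^-$ are positive.*

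*Proof.* For large $L$, the operators $\mathrm{id}-\mathcal Gf'(V_L^\pm)$ have uniformly bounded inverses on $X_L^\pm$. If not, the Fredholm alternative provides $\varphi_L$ of norm 1 whose images tend to zero along a sequence $L\to\infty$. By Lemma 3.2 for $V$, we have $\varphi_L\to0$ locally uniformly. By periodicity and (3.3), $f'(V_L^\pm)\varphi_L\to0$ uniformly. Hence $\varphi_L\to0$ uniformly, which is absurd.

The contraction principle and (3.4) now give an equilibrium $z_L^\pm$ with $\|z_L^\pm-V_L^\pm\|_\infty\le Ce^{-L/2}$. It is unique in a ball about $V_L^\pm$ whose radius is independent of $L$. Interpolation with the $C^3$-bound gives the estimate in (i). By uniqueness and (3.2), $z_k=z^+_{L_k}$ for large $k$. We take $L_0$ to be such an $L_k$.

By the implicit function theorem, the corresponding $U$ is a $C^1$ function of $\beta$ with values in $H^2(\mathbb T^2)$. Written in the variables $x$, the derivative $\partial_\beta U$ solves
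$$-\Delta\varphi-f'(z)\varphi=2\beta^{-1}\partial_2^2z.$$
Uniform invertibility and Schauder estimates give $\|\partial_\beta U\|_{C^2(\mathbb T^2)}\le CL^3$. This proves the length bound beyond $L_0$.

Finally, $z_L^-$ is positive for large $L$ by (E1). Lemma 3.2, the implicit function theorem, (E1) and (E3) continue it to a Lipschitz curve of positive equilibria on $[\pi/2,L_0]$. ∎

### The path

**Proposition 3.4.** *There is $N=N(\lambda)$ such that, for every large integer $j$, there is a smooth map $(\beta_j,U_j):[0,1]\to(0,\infty)\times C^2(\mathbb T^2)$ satisfying*
$$U_j(s)=W(\theta_1)\ \text{ for }s\le\tfrac14,\qquad U_j(s)=2^mW(2\theta_1)\ \text{ for }s\ge\tfrac34,\tag{3.5}$$
$$\beta_j+\beta_j^{-1}+|\beta_j'|+\|U_j\|_{C^2}+\|\partial_sU_j\|_{C^2}\le j^N,\qquad|\beta_j''|+\|\partial_s^2U_j\|_{C^2}\le j^N2^j,\tag{3.6}$$
$$\|\mathcal R(\beta_j,U_j)\|_\infty\le j^N2^{-j},\qquad\langle U_j^2\rangle\ge j^{-N}.\tag{3.7}$$

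*Proof.* Start at $(\beta,U)=(1,W(\theta_1))$ and proceed as follows.

1. Change $\beta$ to $\pi/(2L_*)$, keeping $U$ fixed.
2. Follow the path of Lemma 3.1 to $z^+_{L_0}$, and then follow $z_L^+$ up to $L=6j$.
3. Move along a segment to $V_{6j,0}$, along $V_{6j,\tau}$ to $\tau=\pi$, and along a segment to $z^-_{6j}$.
4. Follow $z_L^-$ down to $L=\pi/2$.

By (E2), the endpoint is fixed by the transformation
$$(\beta,U)\mapsto\big(\beta^{-1},\ \beta^{-m}U(\theta_2,\theta_1)\big),$$
which multiplies $\|\mathcal R\|_\infty$ by $\beta^{-m-2}$. Append the transformed path, traversed backwards. We obtain a path $\mathcal P$ from $(1,W(\theta_1))$ to $(1,W(\theta_2))$.

Continue with $(\beta,\beta^mW(\theta_2))$, $1\le\beta\le2$. Finally, traverse backwards the image of $\mathcal P$ under
$$(\beta,U)\mapsto\big(2\beta,\ 2^mU(2\theta_1,\theta_2)\big),$$
which multiplies $\|\mathcal R\|_\infty$ by $2^{m+2}$. This ends at $(2,2^mW(2\theta_1))$.

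By (E1), (3.4) and Lemma 3.3, the total length and the quantities $\beta^{\pm1}$, $\|U\|_{C^2}$, $\|U\|_\infty^{-1}$ and $e^j\|\mathcal R\|_\infty$ are bounded by a power of $j$. Parametrize the path with constant speed on $[1/3,2/3]$, extend it by constants, and mollify in $s$ at scale $2^{-j}$. This changes it by at most $j^N2^{-j}$ and gives (3.5), (3.6) and the first part of (3.7), after increasing $N$. The second part follows from the lower bound for $\|U_j\|_\infty$ and the upper bound for $\nabla U_j$. ∎

## 4. Blow-up at an arbitrary rate

**Theorem 4.1.** *Let $n\ge2$, $\lambda>1$ and $\varepsilon>0$. There is $T_0>0$ such that, for every $T\in(0,T_0]$ and every nondecreasing $\Phi:[0,T/2)\to\mathbb R$, there exist $y^0\in C_c^2(\Omega)$ and $a\in C(\bar Q)$ with the following properties.*

(i) *We have $|a-1|\le\varepsilon$, and $a$ has the modulus of continuity $Cr|\log r|^N$, $0<r\le1/2$, jointly in $(x,t)$. Here $N=N(n,\lambda)$.*

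(ii) *The solution $y$ of (1.1) is classical on $[0,T/2)$, blows up at $T/2$, and satisfies*
$$\|y(t)\|_{L_1}\ge\Phi(t)\quad\text{for all }t<T/2\text{ close to }T/2.$$

(iii) *There are coefficients $a_i$, converging to $a$ in $C^\alpha(\bar Q)$ for every $\alpha<1$, whose solutions $y_i$ with initial value $y^0$ are global and uniformly bounded on $[5T/6,T]$.*

(iv) *If $(\lambda+1)/2<q\le\lambda$, then $y$ and $y_i$ solve (1.2) with controls $v,v_i\in C(\bar Q)$, and $v_i\to v$ uniformly along a subsequence.*

We work on the time interval $[0,6]$ in a large domain, and rescale at the end.

### The approximate solution

Let $j_0$ be a large integer and let $(\eta_j)$ be a nonincreasing null sequence in $(0,1]$. Put $\tau_j:=1/j+\eta_j$. Choose smooth functions $\chi_j(\rho)$ and $\sigma_j(t)$ with values in $[0,1]$, whose derivatives of order $l$ are $O(j^{2l})$, such that
$$\chi_j=\begin{cases}1,&|\rho|\le1/(2j+1),\\0,&|\rho|\ge1/(2j),\end{cases}\qquad\sigma_j=\begin{cases}1,&|t-3|\le\tau_{j+1},\\0,&|t-3|\ge\tau_j.\end{cases}$$
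Fix an integer $i>j_0$. For $j_0\le j<i$ set
$$s_j:=\chi_j\sigma_j,\qquad\psi_j(\rho,t):=\int_0^\rho\beta_j\big(s_j(\rho',t)\big)\,d\rho'.$$
Define the *level* and the *local frequency* by
$$\ell:=j_0+\sum_{j_0\le j<i}s_j,\qquad K:=2^\ell.$$
Since $s_j=1$ wherever $s_{j+1}>0$, we have $\ell=j+s_j$ on $\{j\le\ell\le j+1\}$.

The symbol $O_*(K^b)$ denotes a quantity bounded by $\ell^NK^b$. Here and below, the exponents $N,N_0,N_1,\dots$ depend only on $n$ and $\lambda$, and $N$ may change from line to line. Since they do not depend on $j_0$, we may take $j_0$ large in terms of them. *No constant in the construction depends on $i$ or on $(\eta_j)$.*

For a function $\Psi_j(s;\theta)$ write
$$[\Psi_j](\xi,\rho,t):=\Psi_j\big(s_j;\,2^j\xi,\,2^j\psi_j\big).$$
Suppose that $\Psi_j$ satisfies bounds of the form imposed on $U_j$ in (3.6). On $\{j\le\ell\le j+1\}$, the chain rule gives
$$\nabla_{\xi,\rho,t}[\Psi_j]=O_*(K),\qquad(\partial_\xi^2+\partial_\rho^2)[\Psi_j]=4^j\big[\partial_1^2\Psi_j+\beta_j^2\partial_2^2\Psi_j\big]+O_*(K).\tag{4.1}$$

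We apply this to $U_j$ and to the solution $P_j(s)$, with mean zero, of
$$-\partial_1^2P_j-\beta_j^2\partial_2^2P_j=\langle U_j^2\rangle-U_j^2.\tag{4.2}$$
The required bounds for $P_j$ follow from Fourier series and the embedding $H^4(\mathbb T^2)\subset C^2(\mathbb T^2)$. Define
$$Y:=2^{mj}[U_j],\qquad P:=2^{(2m-2)j}[P_j]\qquad\text{on }\{j\le\ell\le j+1\}.$$
By (3.5), the definitions for adjacent values of $j$ give the same function of $\xi$ near their common boundary. Thus $Y$ and $P$ are of class $C^2$, and
$$Y=S_j(\xi):=2^{mj}W(2^j\xi)\quad\text{where }|\ell-j|\le1/4.\tag{4.3}$$
In particular, $Y=S:=S_{j_0}$ for $|\rho|\ge1/4$. The next lemma cuts off these outer stripes.

**Lemma 4.2.** *Given $\delta>0$ and $A>1$, there is $Z\in C^{5/2,5/4}(\mathbb R^2\times[0,6])$, $2\pi$-periodic in $\xi$ and vanishing for large $|\rho|$, such that*
$$Z=S\ \text{ for }|\rho|\le2A,\qquad|Z|\le|S|,\qquad|\partial_tZ-\Delta Z-f(Z)|\le\delta.$$

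*Proof.* Let $Z_b$ solve $\partial_tZ_b-\Delta Z_b=f(Z_b)$ in $\mathbb R^2$ with initial value $\vartheta(\rho/b)S(\xi)$, where $b\geq 1$. By symmetry it vanishes on the nodal lines of $S$. Comparison in each strip shows that $Z_b$ exists for all $t$ and that $|Z_b|\le|S|$. Schauder estimates and uniqueness give $Z_b\to S$ in $C^{2,1}_{\rm loc}$ as $b\to\infty$. For fixed $b$, Gaussian bounds show that $Z_b$ and $\nabla Z_b$ tend to zero as $|\rho|\to\infty$, uniformly for $t\le6$. Take
$$Z:=\vartheta\Big(\frac\rho{2A}\Big)S+\Big(1-\vartheta\Big(\frac\rho{2A}\Big)\Big)\vartheta\Big(\frac\rho{b'}\Big)Z_b,$$
with first $b$ and then $b'$ large. ∎

The numbers $\delta$ and $A$ will be fixed in Lemma 4.4. Replace $Y$ by $Z$ for $|\rho|\ge1$, and let $R$ be a large integer such that $Y$ is supported in $\{|\rho|<R/2\}$.

Write $x=(x_1,x')\in\mathbb R\times\mathbb R^{n-1}$ and introduce $(\xi,\rho)$ by
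$$(x_1,|x'|)=(0,3R)+Re^{\rho/R}\big(\cos(\xi/R),\sin(\xi/R)\big),\qquad|\rho|\le R/2.$$
This describes a compact shell in $B_{5R}\cap\{|x'|>R\}$, consisting of two annuli if $n=2$. The derivatives of the coordinates are bounded uniformly in $R$. On functions of $(\xi,\rho)$,
$$\Delta=e^{-2\rho/R}(\partial_\xi^2+\partial_\rho^2)+b_1\partial_\xi+b_2\partial_\rho,\qquad|b_1|+|b_2|\le C/R.\tag{4.4}$$
Put $\bar y:=e^{-m\rho/R}Y$ in the shell. Outside it, put $\bar y:=0$ and $\ell:=j_0$. Then $\bar y=O_*(K^m)$. By (3.7), (4.1), (4.4) and Lemma 4.2, the error $\mathcal E:=\partial_t\bar y-\Delta\bar y-f(\bar y)$ satisfies
$$\mathcal E=O_*(K^{m+1})\ \text{ where }|\rho|\le1,\qquad|\mathcal E|\le2\delta\ \text{ elsewhere},\tag{4.5}$$
provided $R$ is large in terms of $Z$.

### A stabilizing feedback

With $N_1$ to be chosen, set
$$\gamma:=\ell^{N_1}K^{-2m},\qquad F(x,t,\eta):=\big(1-\gamma\bar y\,(\eta-\bar y)\big)f(\eta),\qquad\mathcal L_\eta:=\partial_t-\Delta-\partial_\eta F(x,t,\eta).$$
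The feedback does not act on the nodal set of $\bar y$. The corrector $P$ compensates for this. Choose $N_0$ so that
$$H:=1+\ell^{-N_0}K^{2-2m}P\in[1/2,3/2].$$

**Lemma 4.3.** *There are $N_1,N_2$ such that the following holds for large $j_0$, uniformly in $A$ and $R$. If $0\le d\le j_0$ and $b\in\{m-1,m\}$, then $g:=\ell^dK^bH/\cosh\rho$ satisfies*
$$\mathcal L_\eta g\ge\ell^{-N_2}K^2g\qquad\text{whenever }|\rho|\le2A\text{ and }|\eta-\bar y|\le K^{m-1/2}.$$

*Proof.* The first and second derivatives of the logarithms of $\ell^dK^b/\cosh\rho$ and $\ell^{-N_0}K^{2-2m}$ are $O_*(1)$. Hence (4.1), (4.2) and (4.4) give, on $\{j\le\ell\le j+1\}$,
$$\frac{(\partial_t-\Delta)g}{K^2g}=\frac{e^{-2\rho/R}}{\ell^{N_0}H}\Big(\frac{2^j}K\Big)^{2m}\big[\langle U_j^2\rangle-U_j^2\big]+O_*(K^{-1}).$$
Put $\hat y:=K^{-m}\bar y$. By (3.7), for a suitable $N_2$ the right-hand side is at least
$$3\ell^{-N_2}-C\hat y^2+O_*(K^{-1}).$$

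Next put $\zeta:=K^{-m}(\eta-\bar y)$, so that $|\zeta|\le K^{-1/2}$. With $\mu:=\min(1,\lambda-1)$ we have
$$\begin{aligned}-K^{-2}\partial_\eta F&=\ell^{N_1}\hat yf(\hat y+\zeta)-(1-\ell^{N_1}\hat y\zeta)f'(\hat y+\zeta)\\&=\ell^{N_1}|\hat y|^{\lambda+1}-\lambda|\hat y|^{\lambda-1}+\ell^{N_1}O_*(K^{-\mu/2}).\end{aligned}$$
By Young's inequality we can choose $N_1$ so that
$$\lambda|\hat y|^{\lambda-1}+C\hat y^2\le\ell^{N_1}|\hat y|^{\lambda+1}+\ell^{-N_2}.$$
Since $K=2^\ell$, the two remainders together are at most $\ell^{-N_2}$ for large $j_0$. ∎

**Lemma 4.4.** *The parameters $\delta,A,R$ can be fixed so that, in every smooth bounded domain $\Omega'\supset B_{5R}$, the problem*
$$\partial_ty-\Delta y=F(x,t,y),\qquad\mathcal By=0,\qquad y(\cdot,0)=\bar y(\cdot,0)\tag{4.6}$$
*has a solution on $[0,6]$, and $w:=y-\bar y=O_*(K^{m-1})$.*

*Proof.* By (4.5), we can choose $N_3$ such that $g:=\ell^{N_3}K^{m-1}H/\cosh\rho$ satisfies $\ell^{-N_2}K^2g\ge|\mathcal E|$ for $|\rho|\le1$. Put $g_0:=j_0^{N_3}2^{(m-1)j_0}$ and
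$$h_1:=\vartheta(\rho/A)\,g,\qquad h_2:=\vartheta(\rho)\,g+(1-\vartheta(\rho))\,g_0,\qquad h:=h_1+e^{B(t-6)}h_2.$$
Outside the shell, $h_1:=0$ and $h_2:=g_0$. For $B>0$ and large $j_0$,
$$0<h\le3\ell^{N_3}K^{m-1}\le K^{m-1/2}.$$
We claim that the parameters can be chosen so that
$$\mathcal L_\eta h\ge|\mathcal E|\quad\text{whenever }|\eta-\bar y|\le h.\tag{4.7}$$

Where $|\rho|\le1$ we have $h=(1+e^{B(t-6)})g$, and (4.7) follows from Lemma 4.3.

Elsewhere $\ell=j_0$. There $h_2\ge c>0$ and $|\mathcal L_\eta h_2|\le C$. Lemma 4.3 also gives $\mathcal L_\eta h_1\ge-Ce^{-A}$, because derivatives fall on the cutoff only where $|\rho|\ge A$. These constants depend on $j_0$, but not on $\delta,A,R$. Choose $B$ so that $\mathcal L_\eta(e^{B(t-6)}h_2)\ge e^{-6B}$ in this region. Set $\delta:=e^{-6B}/3$ and choose $A$ with $Ce^{-A}\le\delta$. Then choose $Z$ and $R$. We obtain $\mathcal L_\eta h\ge2\delta\ge|\mathcal E|$, which proves (4.7).

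We have $F(x,t,\bar y)=f(\bar y)$. Near $\partial\Omega'$, $\bar y$ vanishes and $h$ is positive and independent of $x$. By (4.7) and the mean value theorem, $\bar y+h$ is a supersolution and $\bar y-h$ a subsolution of (4.6). Hence $y$ exists on $[0,6]$ and $|w|\le h$. ∎

### Regularity of the coefficient

The solution of (4.6) solves $\partial_ty-\Delta y=af(y)$ with
$$a:=1-\gamma\bar yw.$$

**Lemma 4.5.** *In $\Omega'\times[0,6]$ we have*
$$|a-1|\le\ell^N2^{-\ell},\qquad|\nabla_{x,t}a|\le C\ell^N,\qquad|y|\le\ell^NK^m.\tag{4.8}$$
*Moreover, $|\nabla_{x,t}y|\le C\ell^NK^{m+1}$ on the support of $\bar y$.*

*Proof.* The first and third bounds follow from Lemma 4.4. In view of (4.1), the remaining assertions follow once we prove
$$|\nabla_{x,t}w|\le C\ell^NK^m\quad\text{on the support of }\bar y.\tag{4.9}$$
Put $Q_0:=\{|\rho|\le1/2,\ 1/2\le t\le6\}$. We have $\ell=j_0$ unless $|\rho|<1/4$ and $t>1$. Thus local Schauder estimates give (4.9) outside $Q_0$.

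On a backward parabolic cylinder of radius $1/K$ with vertex in $Q_0$, the level $\ell$ varies by at most 1. There
$$w=O_*(K^{m-1}),\qquad(\partial_t-\Delta)w=F(\cdot,y)-F(\cdot,\bar y)-\mathcal E=O_*(K^{m+1}).$$
Rescaled interior $L_p$ estimates for $w$, followed by Schauder estimates for $y$, give
$$\nabla w=O_*(K^m),\qquad\nabla y=O_*(K^{m+1}),\qquad|\nabla^2y|+|\partial_ty|=O_*(K^{m+2})\quad\text{in }Q_0.\tag{4.10}$$

To estimate $\partial_tw$ we differentiate along the moving pattern. Choose $\vartheta_0\in C_c^\infty((0,1))$ equal to 1 on $[1/4,3/4]$, and set
$$D:=\partial_t+c\,\partial_\rho,\qquad c:=-\vartheta_0(s_j)\frac{\partial_t\psi_j}{\beta_j(s_j)}\quad\text{on }\{j\le\ell\le j+1\}.$$
The function $c$ is smooth. By (3.6), $c$ and $\nabla c$ are $O_*(1)$, while $\partial_tc$ and $\nabla^2c$ are $O_*(K)$. Also $D\psi_j=0$ wherever $U_j(s_j)$ depends on $\theta_2$. Consequently
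$$D\bar y=O_*(K^m).$$

Apply $D$ to (4.6). By (4.10), the commutator $[\partial_t-\Delta,D]\,y$ is $O_*(K^{m+2})$. The terms in which $D$ falls on the coefficients of $F$ are
$$\big(\gamma\bar y\,D\bar y-w\,D(\gamma\bar y)\big)f(y)=O_*(K^{m+2}).$$
Hence the continuous function $Dy$ satisfies $\mathcal L_y(Dy)=O_*(K^{m+2})$ in $Q_0$, in the sense of distributions and therefore in the strong sense.

On the parabolic boundary of $Q_0$ we have $\ell=j_0$, so $|Dy|\le C$ there by (4.10). Compare $\pm Dy$ with $C\ell^{N_4}K^mH/\cosh\rho$, where $N_4$ is large. Lemma 4.3 and the maximum principle give $|Dy|\le C\ell^{N_4}K^m$. Since $\partial_tw=Dy-D\bar y-c\,\partial_\rho w$, this proves (4.9). ∎

*Proof of Theorem 4.1.* We now write $y_i,a_i,\ell_i$ to show the dependence on $i$. The initial value in (4.6) is independent of $i$. For large $j_0$, (4.8) gives $|a_i-1|\le\varepsilon$.

Let $0<r\le1/2$. At points where $|a_i-1|\ge r$, (4.8) implies $\ell_i\le C|\log r|$. Hence $\operatorname{sign}(a_i-1)\,(|a_i-1|-r)^+$, extended by zero, has Lipschitz constant at most $C|\log r|^N$. This function differs from $a_i-1$ by at most $r$. Therefore all $a_i$ have the modulus of continuity stated in (i). A subsequence converges to some $a$ in $C^\alpha$ for every $\alpha<1$, and $a$ satisfies (i). Since $\ell_i=j_0$ for $t\ge5$, we also obtain (iii).

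For $t\le3-\tau_j$, the pairs $(a_i,y_i)$ with $i\ge j$ coincide. They define the classical solution $y$ with coefficient $a$ on $[0,3)$. If $i>j>j_0$ and $3-\tau_j\le t<3$, then $\ell_i=j$ on the set $1/(2j)\le|\rho|\le1/(2j-1)$. By (4.3) and Lemma 4.4, for large $j$,
$$\|y(t)\|_{L_1}\ge M_j:=c_0\,j^{-2}2^{mj},\qquad3-\tau_j\le t<3,$$
where $c_0>0$ is independent of $(\eta_j)$. Given a nondecreasing $\Phi$ on $[0,3)$, let $\eta_j$ tend to zero so slowly that $\Phi(3-\eta_{j+1})\le M_j$ for large $j$. Then $\|y(t)\|_{L_1}\ge\Phi(t)$ on $[3-\tau_j,3-\tau_{j+1}]$ for these $j$. This is (ii).

For (iv), put $v_i:=(a_i-1)|y_i|^{\lambda-q}$. By (4.8),
$$|v_i|\le\ell_i^N\,2^{-(1-m(\lambda-q))\ell_i},$$
and $m(\lambda-q)<1$ precisely when $q>(\lambda+1)/2$. Thus $v_i$ is uniformly small where $\ell_i$ is large. Where $\ell_i$ is bounded, the functions $\ell_i$, $a_i$ and $y_i$ have uniformly bounded derivatives on the support of $v_i$. So $(v_i)$ is bounded and equicontinuous, and a subsequence converges uniformly to some $v$. On each interval $[0,3-\tau_j]$ the sequence is eventually constant, so $y$ solves (1.2) with this $v$.

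Finally, fix $x_0\in\Omega$ and put $r:=\sqrt{T/6}$. For small $T$, the domain $\Omega':=r^{-1}(\Omega-x_0)$ contains $B_{5R}$. Apply the construction with the correspondingly rescaled $\Phi$, and pass to $r^{-m}y\big((x-x_0)/r,\,t/r^2\big)$. ∎

**Remark 4.6.** The assumption $n\ge2$ is needed. For the Dirichlet problem on an interval, the number of zeros of a nontrivial solution of (1.1) is finite for $t>0$ and does not increase. If $a$ is continuous and positive, the Liouville theorem of [3] for solutions with boundedly many zeros and the rescaling method of [17] then give (1.3).

## 5. A priori estimates below the thresholds

The following theorem adapts the weighted energy method of [11] and the rescaling method of [17]. It shows that the logarithm in Theorem 4.1(i) cannot be omitted and that the lower bound for $q$ in (iv) is optimal.

**Theorem 5.1.** *Let $\Omega$ be convex, $(n-2)\lambda<n+2$, $M\ge1$ and $T_*\le T$. Suppose that $1/M\le a\le M$ and that $a$ has Lipschitz constant at most $M$ on $\bar Q$. Let $y$ solve*
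$$\partial_ty-\Delta y=af(y)+g\ \text{ in }\Omega\times(0,T_*),\qquad y=0\ \text{ on }\partial\Omega,$$
*where $\|y(0)\|_\infty\le M$ and $|g|\le M(1+|y|^{(\lambda+1)/2})$. Then (1.3) holds with $C=C(\Omega,\lambda,M,T)$.*

*Proof.* By ODE comparison there is $\tau>0$ such that $|y|\le C$ for $t\le3\tau$. We may assume $T_*>3\tau$. Then also $\|\nabla y(\tau)\|_\infty\le C$.

*Step 1: a local integral bound.* For $x_0\in\bar\Omega$, $2\tau\le t_0<T_*$ and $\tau\le t<t_0$, put
$$z:=\frac{x-x_0}{\sqrt{t_0-t}},\qquad s:=-\log(t_0-t),\qquad w(z,s):=(t_0-t)^{m/2}y(x,t).$$
With all spatial integrals taken against $e^{-|z|^2/4}dz$, define
$$E:=\int\Big(\frac{|\nabla w|^2}2+\frac m4w^2-\frac{a|w|^{\lambda+1}}{\lambda+1}\Big),\qquad\mathcal D:=\int w_s^2,$$
$$\mathcal N:=\int a|w|^{\lambda+1},\qquad\tilde{\mathcal N}:=\int(1+|z|)|w|^{\lambda+1}.$$
The rescaled forcing $G$ satisfies $|G|\le Ce^{-s/2}(1+|w|^{(\lambda+1)/2})$, and $|\partial_sa|\le Ce^{-s/2}(1+|z|)$.

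The energy identity of [11, Proposition 2.1], justified here by approximating the right-hand side, gives
$$E'\le-\mathcal D+\int Gw_s-\int\frac{\partial_sa\,|w|^{\lambda+1}}{\lambda+1}\le-\tfrac12\mathcal D+Ce^{-s/2}(1+\tilde{\mathcal N}).\tag{5.1}$$
We have dropped a boundary term which is nonpositive by convexity. Testing the equation with $w$ gives
$$\int ww_s=-2E+\frac{\lambda-1}{\lambda+1}\,\mathcal N+\int Gw.$$
By Young's inequality, for every $\epsilon>0$,
$$\mathcal N\le\frac{4(\lambda+1)}{\lambda-1}E+\epsilon\mathcal D+C_\epsilon.\tag{5.2}$$
Since $e^{-s/2}|z|\le\operatorname{diam}\Omega$, (5.1) and (5.2) imply $E'\le CE+C$. Thus $E(s_1)\le C(s_1)$ for every fixed $s_1\ge-\log\tau$.

Put
$$\Theta:=\sup_{x_0\in\bar\Omega}\Big(\sup_{s\ge s_1}E(s)+\int_{s_1}^\infty\mathcal D\,ds\Big).$$
Because $y$ and $\nabla y$ are bounded on $[\tau,t_0]$, we have $E(s)\to0$ as $s\to\infty$, and (5.1) shows that $\Theta<\infty$.

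Cover $\Omega$ by balls of radius $e^{-s/2}$ with bounded overlap and centers in $\bar\Omega$. The decay of the Gaussian and (5.2) give
$$\int_s^{s+1}\tilde{\mathcal N}\le C\sup_{x_0}\int_s^{s+1}\mathcal N\le C(1+\Theta),\qquad s\ge s_1.$$
Integrating (5.1), we obtain $\Theta\le C(s_1)+Ce^{-s_1/2}(1+\Theta)$. A sufficiently large fixed $s_1$ gives $\Theta\le C$.

By (5.2) and the definition of $E$, the integrals of $|\nabla w|^2+|w|^{\lambda+1}$ over unit $s$-intervals beyond $s_1$ are now bounded. Taking $t_0=t+2r^2$, we conclude that
$$\int_t^{t+r^2}\!\!\int_{\Omega\cap B_r(x_0)}\big(|\nabla y|^2+|y|^{\lambda+1}\big)\,dx\,dt'\le Cr^{n-2m}\tag{5.3}$$
whenever $t\ge2\tau$, $t+2r^2<T_*$ and $2r^2\le e^{-s_1}$.

*Step 2: rescaling.* Suppose the assertion fails. The doubling lemma [17, Part I, Lemma 5.1] gives solutions $y_k$ on $[0,T_k)$ and times $t_k$ such that $A_k:=\|y_k(t_k)\|_\infty^{\lambda-1}$ satisfies
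$$A_k(T_k-t_k)>2k,\qquad\|y_k(t)\|_\infty^{\lambda-1}\le2A_k\ \text{ for }|t-t_k|\le k/A_k.$$
In particular, $A_k\to\infty$ and $t_k>3\tau$.

Rescale about a maximum point of $|y_k(t_k)|$. In the limit we obtain a bounded nonzero solution of $\partial_tY-\Delta Y=a_0f(Y)$, with a constant $a_0>0$. It is defined for all $t\in\mathbb R$, either in $\mathbb R^n$ or in a half-space with zero boundary values. It satisfies (5.3) for all centers, times and radii.

Test its equation with $\zeta^2\partial_tY$, where $\zeta$ is a parabolic cutoff at scale $r$. This gives
$$\iint\zeta^2|\partial_tY|^2\le Cr^{n-2m-2}.$$
Subcriticality means $n-2m-2<0$. Letting $r\to\infty$, we see that $Y$ is stationary. Then (5.3) gives $\int_{B_r}|Y|^{\lambda+1}\le Cr^{n-2m-2}\to0$, a contradiction. ∎

## 6. Optimal control with final observation

Consider (1.2) with $y^0\in L_\infty(\Omega)$, and denote its solution by $y(v)$. For $M>0$ put
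$$\mathbb U_{\rm ad}:=\{v\in L_\infty(Q):|v|\le M\},\qquad\mathbb U^G_{\rm ad}:=\{v\in\mathbb U_{\rm ad}:y(v)\text{ is global}\}.$$
Fix a finite $p>\max\{1,n(\lambda-1)/2\}$. Given $y_d\in L_p(\Omega)$ and $v_d\in L_2(Q)$, we consider the problem
$$\text{minimize }\ \mathbb J(v):=\int_\Omega|y(v)(T)-y_d|^p\,dx+\int_Q|v-v_d|^2\,dx\,dt\ \text{ over }v\in\mathbb U_{\rm ad}^G.\tag{6.1}$$

**Theorem 6.1.** (i) *Suppose that $\Omega$ is convex, $\mathcal B$ is the Dirichlet operator, $(n-2)\lambda<n+2$, and $1\le q\le(\lambda+1)/2$. Then (6.1) has a solution whenever $\mathbb U^G_{\rm ad}\ne\emptyset$.*

(ii) *Suppose that $(\lambda+1)/2<q\le\lambda$. For every sufficiently small $T$ there exist $M>0$, $y^0\in C_c^2(\Omega)$, $y_d\in C(\bar\Omega)$ and $v_d\in C(\bar Q)$ such that $\mathbb U^G_{\rm ad}\ne\emptyset$ and (6.1) has no solution.*

*Proof.* (i) We use the continuation argument of [1] and [2, Section 5]. Let $(v_k)$ be a minimizing sequence, extended by zero for $t>T$. The final states are bounded in $L_p(\Omega)$. The equation with $v=0$ is well posed in this space, with an existence time that is uniform on bounded sets [21]. Hence all $y(v_k)$ exist on a common interval $[0,T+\delta)$ with $\delta>0$.

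Theorem 5.1 bounds them uniformly in $L_\infty(Q)$. Along a subsequence, $v_k\to v$ weakly-star in $L_\infty(Q)$, and the states converge uniformly on $\bar\Omega\times[t,T]$ for every $t>0$. Their limit is $y(v)$, so $v\in\mathbb U^G_{\rm ad}$. By weak lower semicontinuity, $v$ is optimal.

(ii) Take $y^0$, $y_i$, $v_i$ and $v$ from Theorem 4.1. Put $M:=\sup_i\|v_i\|_\infty$ and $v_d:=v$. By Theorem 4.1(iii) and parabolic regularity, a further subsequence of $y_i(T)$ converges uniformly. Let $y_d$ be its limit. Then $v_i\in\mathbb U^G_{\rm ad}$ and $\mathbb J(v_i)\to0$. A minimizer would have to equal $v_d$, whose state blows up at $T/2$. ∎

**Remark 6.2.** In (ii) we may replace $\mathbb U_{\rm ad}$ by the convergent sequence $(v_i)$ together with its limit. This set is compact in $C(\bar Q)$, so strong compactness of the controls does not restore existence. The same sequence shows that the existence time is not upper semicontinuous with respect to $v\in C(\bar Q)$. By Theorem 4.1(iii), the corresponding statement holds for $a\in C^\alpha(\bar Q)$, $\alpha<1$, in (1.1).
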